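\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\qa}{q_{\mathrm{acc}}}

\title{A Short Proof that $\exists$PF is Maximal among\\
Poly-size Logic Systems with Model Checking in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Zhao proved that a logic system with models of polynomial size has a
poly-time model-equivalent reduction to existentially quantified propositional
logic ($\exists$PF) if its \emph{model checking} problem is in NP, and to
propositional logic (PF) if that problem is in P. We give a short proof of both
statements directly from the definition of a Turing machine. With cells
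numbered from the head and symbols written as bit strings, the definition of a
move is itself a propositional formula. No windows, circuits, head-position
variables or uniqueness constraints are needed.
\end{abstract}

\section{Introduction}

A logic system is an NP-system if the existence of a model for a given theory
can be decided in NP. Two examples are:
\begin{itemize}
\item PF, the propositional formulas;
\item $\exists$PF, the propositional formulas with some of their variables
existentially quantified.
\end{itemize}
To compare such systems, Zhao and Kleine B\"uning \cite{zk} introduced
model-equivalent reductions, which translate a theory and map its models
bijectively onto those of the translation. They asked whether $\exists$PF is a
maximal NP-system for these reductions. The main theorem of Shen and Zhao
\cite[Theorem~1]{sz} says that $\exists$PF is maximal among the systems with
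polynomial-size models and model checking in NP, and that PF is maximal among
those with model checking in P.

This theorem implies the Cook--Levin theorem \cite{cook,levin} (see the end of
Section~3), so its difficulty lies in describing computations by formulas. The
simplest ways of doing this that we know each have some auxiliary work to do.
\begin{itemize}
\item The proof with absolute head positions \cite{cook,gj} has variables for
the position of the head. It needs formulas making the state, the position and
each symbol unique, and separate transition formulas for scanned and unscanned
cells.
\item The proof with windows \cite{sipser}, which Shen and Zhao adapt, needs
uniqueness formulas, a definition of the legal windows, and a lemma that
legality of all windows forces one legal move.
\item The proof with circuits \cite{sipser,tw} passes to a deterministic
verifier, recasts its moves as a local rule, and builds a circuit from that
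rule. It then turns the circuit into a formula with one variable per gate
\cite{tseitin} and shows that these variables are determined.
\item The proof with snapshots \cite{ab,balbach} first simulates the machine by
an oblivious one.
\end{itemize}
Fagin's logical description of NP offers another route \cite{sg}, but linking
it to machines again requires an encoding of runs.

The proof below does none of this work. It rests on two remarks. First, if cells
are numbered from the head, then each instruction acts by one fixed list of
equations between the old and the new configuration. The target is PF rather
than CNF, so we may simply take the disjunction of these lists. Second, if
states and symbols are the bit strings of some length $k$, then every truth
assignment is already a sequence of configurations, and there are no ill-formed
assignments to exclude. The resulting formula restates the definition of an
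accepting run, so its correctness needs no lemma.

The ingredients have precedents. Moving the tape instead of the head goes back
at least to Hennie and Stearns \cite{hs}, and as we recall it, Jones
\cite{jones} uses this device to simulate machines by Boolean programs. The
closest work we know is the Cook--Levin proof of G\"aher and Kunze \cite{gk}.
They also keep the head in a fixed column, but they retain local windows and
therefore annotate the symbols with the direction of the shift. Linking binary
configurations by a ``yields'' formula is folklore (see e.g.\ \cite{larmore}).
Leaving the interpretation open in the first configuration and quantifying the
rest is the plan of \cite{sz}. Our contribution is only the combination, in
which the auxiliary steps disappear.

Section~2 fixes the definitions. Section~3 proves the theorem and a corollary,
and Section~4 concludes.

\section{Logic System, Reduction and Machine}

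We use the framework of \cite{sz}, in which theories and interpretations are
strings.

\begin{definition}
A \emph{logic system} $(T,S,R)$ over disjoint non-empty finite alphabets
$\Gamma,\Delta$ consists of poly-time decidable sets $T\subseteq\Gamma^*$ and
$S\subseteq\Delta^*$, and a relation $R\subseteq\Gamma^*\times\Delta^*$. The
\emph{models} of $t\in T$ are the elements of
$\Mod_R(t):=\{w\in S\mid R(t,w)\}$. Deciding $R$ is the \emph{model checking}
problem.
\end{definition}

\begin{example}
Let $\mathrm{TA}:=\{0,1\}^*$. For a formula with free variables
$v_1,\dots,v_r$, read a string in $\{0,1\}^r$ as a truth assignment to them.
The usual notion of truth then gives the systems (PF, TA, Sat) and
($\exists$PF, TA, FSat). Whether the indices of variables are written in unary
or in binary will not matter.
\end{example}

\begin{definition}[\cite{zk,sz}]
We write $(T_1,S_1,R_1)\preceq_{ptime}(T_2,S_2,R_2)$ if there are poly-time
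computable maps $f:T_1\to T_2$ and $g:T_1\times S_1\to S_2$ such that, for each
$t\in T_1$, the map $w\mapsto g(t,w)$ is a bijection from $\Mod_{R_1}(t)$ onto
$\Mod_{R_2}(f(t))$. This is a \emph{poly-time model-equivalent reduction}. If
moreover $g(t,w)=w$ for all $t,w$, we write $\preceq^{equ}_{ptime}$.
\end{definition}

The classes P and NP are defined by the usual machines with one two-way infinite
tape. A machine has a blank symbol $\sqcup$, a start state $q_0$, an accepting
state $\qa$, and a finite set $I$ of instructions $(q,a,q',b,d)$ with
$q\neq\qa$ and $d=\pm1$. Such an instruction means: in state $q$, reading $a$,
enter $q'$, write $b$ and move by $d$. The machine is deterministic if no two
instructions have the same pair $(q,a)$.

We write a configuration as $(s,x)$, where $s$ is the state and $x_j$, for
$j\in\mathbb Z$, is the symbol $j$ cells to the right of the head. Thus
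$(q,a,q',b,d)$ leads from $(s,x)$ to $(s',x')$ exactly when
\begin{equation}\label{move}
s=q,\qquad x_0=a,\qquad s'=q',\qquad x'_{-d}=b,\qquad
x'_{j-d}=x_j\ \text{ for all } j\neq0 .
\end{equation}
For $d=+1$ the picture is as follows.
\[
\begin{array}{c|ccccccc}
j&\cdots&-2&-1&0&1&2&\cdots\\ \hline
\text{state }q&\cdots&x_{-2}&x_{-1}&a&x_1&x_2&\cdots\\
\text{state }q'&\cdots&x_{-1}&b&x_1&x_2&x_3&\cdots
\end{array}
\]
The start configuration on an input has state $q_0$, the input in cells
$0,1,\dots$, and blanks elsewhere. A \emph{run of length $N$} is a sequence of
$N+1$ configurations that begins with a start configuration, and in which some
instruction leads from each configuration to the next.

\section{Maximality of $\exists$PF and PF}

\begin{definition}
A logic system is \emph{poly-size} if there is a polynomial $p$ with natural
coefficients such that $|w|\leq p(|t|)$ for all $t\in T$ and $w\in\Mod_R(t)$.
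\end{definition}

The standing assumption in \cite{sz} is that $|w|$ \emph{equals} a polynomial
in $|t|$, which is a special case. With the inequality, both systems of
Example~1 are poly-size.

\begin{theorem}[Shen and Zhao]\label{main}
Let $(T,S,R)$ be a poly-size logic system.
\begin{description}
\item[(1)] If $R$ is in NP, then
$(T,S,R)\preceq_{ptime}(\exists\mathrm{PF},\mathrm{TA},\mathrm{FSat})$.
\item[(2)] If $R$ is in P, then
$(T,S,R)\preceq_{ptime}(\mathrm{PF},\mathrm{TA},\mathrm{Sat})$.
\end{description}
\end{theorem}

\begin{proof}
\emph{The machine.} Given $t$ and a word $w$ with $|w|\leq p(|t|)$, let
$\bar w$ be $w$ padded to length $p(|t|)$ with a new symbol $\#$. Since $T$ and
$S$ are in P and the alphabets are disjoint, the language
\[
L:=\{\,t\bar w\mid t\in T,\ w\in\Mod_R(t)\,\}
\]
is in NP in case (1) and in P in case (2). Take a machine $M$ for $L$,
deterministic in case (2), that runs in time $(\ell+2)^c$ on inputs of length
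$\ell$, where $c\geq1$ is an integer. After adding unused states and symbols and
renaming, we may assume that the set of states and the set of tape symbols are
both $\{0,1\}^k$. Add to $I$ the instructions $(\qa,a,\qa,a,+1)$ for all $a$, so
that accepting runs can be prolonged. This preserves determinism.

Fix $t=t_0\cdots t_{n-1}\in T$, and put $m:=p(n)$ and $N:=(n+m+2)^c$. A
\emph{$t$-run} is a run of length $N$ that ends in state $\qa$ and has an input
$tu$ with $u\in(\Delta\cup\{\#\})^m$. By the choice of $M$,
\begin{equation}\label{inputs}
\text{the inputs of the $t$-runs are exactly the words $t\bar w$ with }
w\in\Mod_R(t).
\end{equation}
The input has length at most $N$ and the head makes $N$ moves. So throughout a
$t$-run, all cells $j$ with $|j|>2N$ are blank.

\medskip\noindent
\emph{The formula.} For $0\leq i\leq N$ and $|j|\leq2N$, take blocks $Q^i$ and
$X^i_j$ of $k$ propositional variables each. For $|j|>2N$, let $X^i_j$ stand for
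the constant $\sqcup$. An equation between two blocks abbreviates a conjunction
of $k$ equivalences, and an equation between a block and a constant abbreviates
a conjunction of $k$ literals. Equations $\sqcup=\sqcup$ are omitted. Let $A_j$
be $\{t_j\}$ for $0\leq j<n$, let it be $\Delta\cup\{\#\}$ for $n\leq j<n+m$,
and let it be $\{\sqcup\}$ otherwise. Define
\begin{align*}
\mathit{start}&:=\ Q^0{=}q_0\ \wedge
  \bigwedge_{|j|\leq2N}\ \bigvee_{a\in A_j}X^0_j{=}a,\\
\mathit{move}_i&:=\bigvee_{(q,a,q',b,d)\in I}
  \Big(Q^i{=}q\ \wedge\ X^i_0{=}a\ \wedge\ Q^{i+1}{=}q'\ \wedge\
  X^{i+1}_{-d}{=}b\ \wedge\bigwedge_{j\neq0}X^{i+1}_{j-d}{=}X^i_j\Big),\\
G(t)&:=\ \mathit{start}\ \wedge\bigwedge_{0\leq i<N}\mathit{move}_i\
  \wedge\ Q^N{=}\qa .
\end{align*}
Only indices $|j|\leq2N+1$ contribute to $\mathit{move}_i$. So $G(t)$ has
$O(N^2)$ occurrences of variables and can be written down in polynomial time.
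Every variable occurs in it.

A truth assignment to the blocks is the same thing as a sequence of
configurations $(Q^i,X^i)$, $0\leq i\leq N$, that are blank for $|j|>2N$. Of
this sequence, $\mathit{start}$ says that it begins with the start configuration
on some $tu$ with $u\in(\Delta\cup\{\#\})^m$. The formula $\mathit{move}_i$ says
that \eqref{move} holds at step $i$ for some instruction. The last conjunct says
that the sequence ends in state $\qa$. Hence
\begin{equation}\label{runs}
\text{the models of $G(t)$ are exactly the $t$-runs.}
\end{equation}

\medskip\noindent
\emph{The reductions.}
(1) Number the variables so that those of $X^0_n,\dots,X^0_{n+m-1}$ come first,
in this order. Obtain $f(t)$ from $G(t)$ by quantifying all other variables
existentially. By \eqref{runs} and \eqref{inputs}, the models of $f(t)$ are
exactly the words $\bar w$ with $w\in\Mod_R(t)$, read as strings of $km$ bits.
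Padding is injective, so $g(t,w):=\bar w$ is the required bijection. (If
$|w|>m$, let $g(t,w)$ be the empty string.)

(2) Put $f(t):=G(t)$. As $M$ is deterministic, a $t$-run is determined by its
input. By \eqref{inputs} and \eqref{runs}, sending $w$ to the $t$-run on
$t\bar w$ is therefore a bijection from $\Mod_R(t)$ onto the models of $G(t)$.
Let $g(t,w)$ be this run, written as a truth assignment, or the empty string if
there is no such run. It is computed in polynomial time by simulating $M$ for at
most $N$ steps.
\end{proof}

For binary interpretations of prescribed length, the first reduction can be made
to leave the models unchanged.

\begin{corollary}
Let $(T,S,R)$ be a logic system with $\Delta=\{0,1\}$ and $R$ in NP. Suppose
that $|w|=p(|t|)$ for all $t\in T$ and $w\in\Mod_R(t)$, where $p$ is a
polynomial with natural coefficients. Then
$(T,S,R)\preceq^{equ}_{ptime}(\exists\mathrm{PF},\mathrm{TA},\mathrm{FSat})$.
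\end{corollary}

\begin{proof}
Choose the $k$-bit names of the symbols $0$ and $1$ to begin with the bits $0$
and $1$, respectively. In $G(t)$, leave free only the first variable of each of
$X^0_n,\dots,X^0_{n+m-1}$, and number these variables first. Since $\bar w=w$
for every model $w$, \eqref{inputs} and \eqref{runs} show that the models of the
resulting formula are exactly those of $t$.
\end{proof}

Finally, we explain why we proved \eqref{runs} instead of quoting it from a
proof of the Cook--Levin theorem. Let $B\subseteq\Gamma^*$ be in NP. Take
$T=\Gamma^*$, let $S$ consist of a single one-letter word, and let $R(t,w)$ mean
that $t\in B$. For any reduction $f$ as in Theorem~\ref{main}(1), we have
$t\in B$ if and only if the quantifier-free part of $f(t)$ is satisfiable. So
Theorem~\ref{main} contains the NP-hardness of satisfiability, and such a
quotation would have skipped its main step.

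\section{Conclusion and Future Work}

Among poly-size systems, the maximality of $\exists$PF for model checking in NP,
and of PF for model checking in P, both follow from one formula whose models are
the accepting runs of a machine. The formula is not in CNF, and the theorem does
not ask for that. It would be interesting to see whether this encoding also
shortens the machine-checked proofs \cite{gk,balbach}. We have not revisited the
conditional separations that Shen and Zhao state for minimal-model semantics,
nor their conjecture that no strongest NP-system exists.

\end{document}
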